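\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oP}{\overline{\mathcal{P}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hth}{\widehat{\theta}}

\title{\bf A short proof of the rate of convergence in sparse
semi-functional partial linear single-index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns penalized least squares when the predictors are a
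curve, acting through a single index, and a growing number of scalar
variables. The main theorem of Novo, Aneiros and Vieu provides a local
minimizer that converges at the rate of the sparse linear model. We give a
short, self-contained proof. Entropy bounds and uniform convergence of
kernel estimators are replaced by a deterministic counting argument for the
smoothing matrix and one moment inequality, and several assumptions become
unnecessary. Two conventions of the original proof, on the domain of the
index and on the continuity of the kernel, are made explicit. Examples show
that the theorem is false without them.
\end{abstract}

\noindent\textit{Keywords:} Functional data analysis; Partial linear model;
Single-index model; Nonconvex penalty; Smoothing matrix

\section{Introduction}

Partial linear models allow regression coefficients to be estimated at a
parametric rate in the presence of a nonparametric nuisance term. The usual
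method smooths the nuisance variable out of both response and covariates,
and then applies least squares \citep{rob88,spe88}. It was extended to
functional nuisance variables by \citet{av06}. For sparse linear models,
nonconvex penalties yield local minimizers that estimate and select at the
same time (see \citealt{fl01}, \citealt{fp04} and \citealt{flv11}).
\citet{afv15} combined the two methods, and \citet{nav} treated a functional
covariate that acts through an unknown projection. We refer to this last
paper as NAV and use the numbering of its arXiv version.

The main result of NAV is Theorem 4.2, on the existence and rate of a local
minimizer. Its proof, the only one we know, rests on ten lemmas. Several are
imported or adapted from \citet{fltv10} and \citet{afv15}. Entropy arguments
first give convergence of kernel estimators uniformly over curves, directions
and covariates. The criterion is then expanded at two different directions,
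and the resulting terms are bounded one by one.

Our proof is based on three observations: i) a minimizer $(\hb,\hth)$ can be
compared with $(\beta_0,\hth)$, so that the direction stays fixed and the
loss is an exact quadratic; ii) the index is real, so counting sample points
in intervals bounds the smoothing matrix for every sample; iii) given these
bounds, each coordinate of the score is a small bias plus two conditionally
centred sums. A truncation of the penalty deals with nonzero coefficients
that are smaller than the estimation error, which the hypotheses of NAV
allow.

Most of these ingredients have a history. The counting argument is a sample
version of the covering argument used by \citet{dw80} and \citet{ss80} to
verify the weight condition of \citet{sto77}. Studying partial linear models
through norms of the smoothing matrix goes back to \citet{spe88}. Comparing a
minimizer with the true parameter is the standard ``basic inequality''.
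Minimizing on the true support and then checking the null coordinates is the
scheme of the papers on penalization cited above, including NAV.

Sections \ref{model} and \ref{estimators} recall the model and the
estimators, and Section \ref{theory} states the theorem. The proof is in
Appendix \ref{proofs} and its three lemmas are in Appendix \ref{lemmas}.
Appendix \ref{examples}, which the proof does not use, contains the two
examples.

\section{The model}\label{model}

We observe $n$ independent and identically distributed vectors
$(Y_i,X_{i1},\dots,X_{ip},\cX_i)$ with
\begin{equation}\label{mod}
Y_i=\sum_{j=1}^{p}X_{ij}\beta_{0j}+m(\langle\theta_0,\cX_i\rangle)
+\varepsilon_i,\qquad
\E(\varepsilon_i\mid X_{i1},\dots,X_{ip},\cX_i)=0 .
\end{equation}
The variables $Y_i$ and $X_{ij}$ are real, while $\cX_i$ and $\theta_0$ belong
to a separable Hilbert space $\cH$. The support
$S=\{j:\beta_{0j}\neq0\}$ has $s\ge1$ elements. Both $p$ and $s$ may grow
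with $n$.

\section{The penalized least-squares estimators}\label{estimators}

\subsection{Notation}

Let $Y=(Y_1,\dots,Y_n)^\top$, and let $X$ be the $n\times p$ matrix
$(X_{ij})$, with columns $x_1,\dots,x_p$. Put
$d_\theta(\chi,\chi')=|\langle\theta,\chi-\chi'\rangle|$. A kernel $K$ and a
bandwidth $h=h_n$ define the smoothing matrix
\[
W_\theta=(w_{ik}(\theta))_{i,k\le n},\qquad
w_{ik}(\theta)=\frac{K(d_\theta(\cX_i,\cX_k)/h)}
{\sum_{l=1}^nK(d_\theta(\cX_i,\cX_l)/h)} .
\]

\subsection{The estimators}

Let $\cP_j$ be a penalty function with tuning parameter $\lambda_j>0$; both
may depend on $n$. Given $v_n\to0$, let
$\Theta_n=\{\theta\in\cH:\|\theta-\theta_0\|\le v_n\}$. The estimators are
local minimizers of
\begin{equation}\label{crit}
\cQ(\beta,\theta)=\frac12\|(I-W_\theta)(Y-X\beta)\|^2
+n\sum_{j=1}^p\cP_j(|\beta_j|),\qquad(\beta,\theta)\in\R^p\times\Theta_n .
\end{equation}

\section{Asymptotic theory}\label{theory}

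\subsection{Further notation}

Write $T_i=\langle\theta_0,\cX_i\rangle$ and $X_{i0}=Y_i$. For $0\le j\le p$
put
\[
g_j(\cX_i)=\E(X_{ij}\mid T_i),\qquad\eta_{ij}=X_{ij}-g_j(\cX_i),
\]
and let $B=(\E\,\eta_{1j}\eta_{1k})_{1\le j,k\le p}$. A subscript $S$ retains
the coordinates or columns in $S$, and $B_{SS}$ is the corresponding
principal submatrix. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the
operator and Frobenius norms, and $\Delta_{\min}$ is the least eigenvalue.
The letters $c$, $C$, $C_q$ denote positive constants that do not depend on
$n$, $j$ or $\theta$ and may change from line to line. Finally,
\[
\delta_n=\max_{j\in S}|\cP_j'(|\beta_{0j}|)|,\quad
\rho_n=\max_{j\in S}|\cP_j''(|\beta_{0j}|)|,\quad
\lambda_*=\min_{j\notin S}\lambda_j,\quad
u_n=\sqrt s\,(n^{-1/2}+\delta_n).
\]

\subsection{Assumptions}

\begin{description}
\item[\textit{Conditions on the functional variable.}]
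The $\cX_i$ take values in a bounded set $\cC\subset\cH$, and for some
positive function $f$,
\begin{equation}\label{ball}
\mathbb P(d_{\theta_0}(\chi,\cX_1)<h)\ge cf(h)\qquad(\chi\in\cC).
\end{equation}

\item[\textit{Conditions on the kernel.}]
\begin{equation}\label{ker}
K\text{ is Lipschitz on }[0,\infty),\text{ positive on }[0,1)
\text{ and zero elsewhere.}
\end{equation}

\item[\textit{Conditions on the smoothness.}] For some $\alpha>0$,
\begin{equation}\label{smooth}
|g_j(\chi)-g_j(\chi')|\le Cd_{\theta_0}(\chi,\chi')^\alpha
\qquad(\chi,\chi'\in\cC,\ 0\le j\le p).
\end{equation}

\item[\textit{Conditions on the moments.}]
\begin{equation}\label{mom}
\E(|X_{1j}|^q\mid T_1)\le C_q\quad(q\ge2,\ 0\le j\le p),\qquad
\Delta_{\min}(B_{SS})\ge c .
\end{equation}

\item[\textit{Conditions on the penalties and the coefficients.}]
Each $\cP_j$ is continuous and nonnegative on $[0,\infty)$, vanishes at $0$,
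and is differentiable on $(0,\infty)$. There are positive constants
$C_0,C_1$ such that
\begin{gather}
|\cP_j''(t)-\cP_j''(t')|\le C_0|t-t'|\qquad(t,t'>C_1\lambda_j),\label{pen}\\
\liminf_{n\to\infty}\,\min_{j\notin S}\,\liminf_{t\downarrow0}
\cP_j'(t)/\lambda_j>0,\label{null}\\
\min_{j\in S}|\beta_{0j}|/\lambda_j\to\infty,\qquad
\max_{j\in S}|\beta_{0j}|=O(1).\label{coef}
\end{gather}
\end{description}

\subsection{Results}

\begin{theorem}\label{main}
Assume \eqref{mod} and the conditions above. Suppose that
\begin{gather}
p=o(n^{1/2}),\qquad ns^2h^{4\alpha}+sh^\alpha=O(1),\qquad
s=o(nf(h)),\qquad nsv_n=O(hf(h)),\label{rates}\\
\rho_n\to0,\qquad u_n+n^{-1/2+\gamma}=o(\lambda_*)
\ \text{ for some }\gamma>0.\label{tuning}
\end{gather}
Then there is a pair $(\hb,\hth)$ which, with probability tending to one, is
a local minimizer of \eqref{crit}, and which satisfies
\[
\|\hb-\beta_0\|=O_p(u_n),\qquad\|\hth-\theta_0\|\le v_n,\qquad
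\hb_j=0\ \text{ for all }j\notin S.
\]
\end{theorem}

\begin{remark}\label{reading}
We have written into \eqref{crit} and \eqref{ker} two conventions that NAV use
but do not put in their statement. Neither can be omitted.

(a) \emph{The direction ranges over $\Theta_n$.} Remark 4.1 of NAV introduces
$\Theta_n$ as the set in which the local minimum is reached, and their proof
evaluates $\cQ$ only there. The bound on $\hth$ is a consequence of this
constraint; the hypotheses even allow $v_n=0$. If local minimality over all
of $\R^p\times\cH$ is required, the assertion is false
(Appendix \ref{ex1}).

(b) \emph{The kernel has no jump at $1$.} Condition (17) of NAV asks for the
Lipschitz property only on $[0,1)$, but the proof of their Lemma B.8 applies
it to arbitrary arguments. If a jump is allowed, the assertion is again false
in general (Appendix \ref{ex2}). When $v_n=0$, our proof does not use
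continuity of $K$ and covers every kernel in their condition (17). This also
settles the uniform kernel for any $v_n$ when $T_1$ has no atoms, since
$W_\theta$ is then almost surely constant near $\theta_0$.
\end{remark}

\begin{remark}
With these conventions, Theorem \ref{main} contains Theorem 4.2 of NAV. Take
$\gamma=1/r_\varepsilon$, where $r_\varepsilon$ is their moment exponent for
the errors. Each of our hypotheses can then be read off from theirs, except
$s=o(nf(h))$. For that one, they assume
$s^2\log p\,\log^2n=O(nf(h)/\psi)$, where $\psi$ is the logarithm of a covering
number. Their condition (12) and $p\to\infty$ exclude $\psi=0$ for large $n$.
Hence $\psi\ge\log2$, and $s=o(nf(h))$ follows.

No other use is made of their entropy conditions. We also do without the
upper bound on small-ball probabilities, the independence of $\eta$ and
$\varepsilon$, the factorial moment bound on $\eta$, and the condition on the
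largest eigenvalue of $B$. If in addition
$u_n=o(\min_{j\in S}|\beta_{0j}|)$, the theorem shows at once that $\hb$ has
support exactly $S$ with probability tending to one.
\end{remark}

\appendix

\section{Proof of Theorem \ref{main}}\label{proofs}

Put $R=Y-X\beta_0$, $A_\theta=I-W_\theta$, $M_\theta=A_\theta^\top A_\theta$
and
\[
H(\theta)=n^{-1}X^\top M_\theta X,\qquad z(\theta)=n^{-1}X^\top M_\theta R .
\]
Then $\cQ/n=\cL+\sum_j\cP_j(|\beta_j|)$, where the loss $\cL\ge0$ satisfies
\begin{equation}\label{quad}
\cL(\beta_0+d,\theta)=\cL(\beta_0,\theta)-z(\theta)^\top d
+\tfrac12d^\top H(\theta)d .
\end{equation}
We take $n$ large and work on the event of Lemma \ref{score}(b), on which
$\Delta_{\min}(H_{SS}(\theta))\ge\mu$ and $H_{jj}(\theta)\le\kappa$ for all $j$
and all $\theta\in\Theta_n$. The set $\Theta_n$ is weakly compact, and $\cL$
is a continuous function of $\beta$ and the $n$ numbers
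$\langle\theta,\cX_i\rangle$, so the minima below are attained.

Let $V=\{\beta:\beta_j=0\text{ for }j\notin S\}$. Take the truncated penalties
$\oP_j$ and the numbers $\tau_j$, $\epsilon_n$ from Lemma \ref{trunc}. Fix
$r>0$ such that $\epsilon_n+C_0r\le\mu/4$ for large $n$. We first treat those
$n$ for which $u_n\le\mu r/20$.

\medskip\noindent\emph{Step 1: the rate.}
Let $(\hb,\hth)$ minimize $\cL+\sum_{j\in S}\oP_j(|\beta_j|)$ subject to
$\beta\in V$, $\|\beta-\beta_0\|\le r$ and $\theta\in\Theta_n$. Write
$d=\hb-\beta_0$, $H=H(\hth)$ and $z=z(\hth)$. Comparing with
$(\beta_0,\hth)$, and using \eqref{quad} and Lemma \ref{trunc}(a), we get
\[
\tfrac12d^\top Hd\le(\|z_S\|+2\sqrt s\,\delta_n)\|d\|+\tfrac\mu4\|d\|^2 .
\]
Therefore $\mu\|d\|^2\le d^\top Hd\le4(\|z_S\|+2u_n)\|d\|$. Lemma
\ref{score}(a) gives $\|z_S\|=O_p(\sqrt{s/n})$, so
\begin{equation}\label{rate}
\|d\|=O_p(u_n),\qquad d^\top Hd=O_p(u_n^2).
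\end{equation}
Also $\|d\|\le2r/5+o_p(1)$, so we may assume that $\|d\|<r/2$.

\medskip\noindent\emph{Step 2: removing the truncation.}
Suppose that $j\in S$ and $t=|\hb_j|\le\tau_j$. Then
$t\le|\beta_{0j}|-\tau_j\le|d_j|<r/2$, so replacing $\hb_j$ by $0$ or by
$2\hb_j$ gives a feasible point. Neither replacement lowers the objective.
Adding these two inequalities yields
\[
2\oP_j(t)\le\oP_j(2t)+H_{jj}t^2\le\oP_j(2t)+\kappa t^2 .
\]
By Lemma \ref{trunc}(b), $\cP_j-\oP_j$ is thus constant near $|\hb_j|$ for
every $j\in S$. Hence $(\hb,\hth)$ is a local minimizer of $\cQ$ on
$V\times\Theta_n$.

\medskip\noindent\emph{Step 3: the null coordinates.}
By the Cauchy--Schwarz inequality, \eqref{rate}, Lemma \ref{score}(a) and
\eqref{tuning},
\begin{equation}\label{grad}
\max_j|\partial_{\beta_j}\cL(\hb,\hth)|=\max_j|(Hd)_j-z_j|
\le(\kappa\,d^\top Hd)^{1/2}+\max_j|z_j|=o_p(\lambda_*).
\end{equation}
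By \eqref{null} and the mean value theorem, $\cP_j(t)\ge c\lambda_*t$ for
$j\notin S$ and $0\le t\le t_n$, with some $t_n>0$. Let $\beta^V$ be the
projection of $\beta$ on $V$. Since $\cL$ is convex in $\beta$, for
$(\beta,\theta)$ near $(\hb,\hth)$ we have
\[
\cQ(\beta,\theta)-\cQ(\beta^V,\theta)\ge n\sum_{j\notin S}
\bigl(c\lambda_*-|\partial_{\beta_j}\cL(\beta^V,\theta)|\bigr)|\beta_j| .
\]
By \eqref{grad} and continuity, with probability tending to one the right side
is nonnegative in a neighbourhood of $(\hb,\hth)$. In a possibly smaller
neighbourhood, Step 2 gives $\cQ(\beta^V,\theta)\ge\cQ(\hb,\hth)$. So
$(\hb,\hth)$ is a local minimizer on $\R^p\times\Theta_n$.

\medskip
It remains to treat those $n$, if any, for which $u_n>\mu r/20$. Let
$(\hb,\hth)$ minimize $\cQ$ itself on $V\times\Theta_n$, where it is coercive
in $\beta$ uniformly in $\theta$. Comparison with $(0,\hth)$ and Lemma
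\ref{matrix}(a) give
\[
\tfrac12d^\top Hd-z^\top d\le\cL(\hb,\hth)\le\cL(0,\hth)
\le C\|Y\|^2/n=O_p(1)=O_p(u_n^2).
\]
This implies \eqref{rate}, and Step 3 applies unchanged. \qed

\section{Technical lemmas}\label{lemmas}

The hypotheses of Theorem \ref{main} are in force. We write $W$, $A$, $M$ for
the matrices at $\theta=\theta_0$.

\begin{lemma}\label{matrix}
The following bounds hold for every sample.
\begin{enumerate}
\item[(a)] For all $\theta$, the absolute row sums, absolute column sums and
operator norms of $A_\theta$ and $M_\theta$ are at most $C$.
\item[(b)] $\|W\|_F^2\le C/f(h)$.
\item[(c)] $\sum_{i,k}|(M_\theta-M)_{ik}|\le C/s$ for all $\theta\in\Theta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $\R$ into half-open cells of length $h/2$. An interval of length $2h$
meets at most five cells. Let $D_i=\sum_lK(|T_i-T_l|/h)$. If the cell of $T_i$
contains $N$ sample points, then $D_i\ge N\min_{[0,1/2]}K$. Consequently,
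\begin{equation}\label{cell}
\sum_{i:\,T_i\in J}D_i^{-1}\le C\qquad\text{for every cell }J.
\end{equation}
Now $w_{ik}(\theta_0)\le C/D_i$, and this weight vanishes when $|T_i-T_k|>h$.
So the column sums of $W$ are at most $C$, and its row sums are $1$. The same
argument applies to any $\theta$. Bounds on absolute row and column sums pass
to $A_\theta$ and $M_\theta$, and together they bound the operator norm. This
proves (a).

Choose one $T_i$ in each occupied cell. By \eqref{ball}, each of the intervals
$(T_i-h,T_i+h)$ has mass at least $cf(h)$ under the law of the index. No point
lies in more than five of them. So at most $C/f(h)$ cells are occupied, and
\eqref{cell} gives $\sum_iD_i^{-1}\le C/f(h)$. Since
$\sum_kw_{ik}(\theta_0)^2\le C/D_i$, (b) follows.

As $K$ is Lipschitz and $\cC$ is bounded, passing from $\theta_0$ to
$\theta\in\Theta_n$ changes each kernel value by at most $Cv_n/h$. Apply to
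each row the inequality
$\bigl\|a/\|a\|_1-a'/\|a'\|_1\bigr\|_1\le2\|a-a'\|_1/\|a\|_1$. By
\eqref{rates},
\[
\sum_{i,k}|(A_\theta-A)_{ik}|\le\frac{Cnv_n}{h}\sum_iD_i^{-1}
\le\frac{Cnv_n}{hf(h)}\le\frac Cs .
\]
Finally, $M_\theta-M=(A_\theta-A)^\top A_\theta+A^\top(A_\theta-A)$, and the
absolute row sums of $A_\theta$ and $A$ are at most $2$. This proves (c).
\end{proof}

The next proof uses the inequality of \citet{mz37} in the following form: if
$\xi_1,\dots,\xi_n$ are independent and centred and $q\ge2$, then
\begin{equation}\label{MZ}
\E\Bigl|\sum_i\xi_i\Bigr|^q\le C_q\,n^{q/2-1}\sum_i\E|\xi_i|^q .
\end{equation}
By conditioning, \eqref{MZ} also holds for variables that are independent and
centred given some $\sigma$-field.

\begin{lemma}\label{score}
(a) We have
\[
\sup_{\theta\in\Theta_n}\|z_S(\theta)\|=O_p(\sqrt{s/n}),\qquad
\sup_{\theta\in\Theta_n}\max_j|z_j(\theta)|=O_p(n^{-1/2+\gamma}).
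\]
(b) There are constants $\mu,\kappa>0$ such that, with probability tending to
one, $\Delta_{\min}(H_{SS}(\theta))\ge\mu$ and
$\max_jH_{jj}(\theta)\le\kappa$ for all $\theta\in\Theta_n$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max_{i\le n,\,0\le j\le p}|X_{ij}|$. Then $\E\Lambda^8\le Cnp$, so
$\Lambda^2=o_p(n^{1/2})$. Also $|R_i|\le Cs\Lambda$ by \eqref{coef}. Lemma
\ref{matrix}(c) gives, for all $j,k$ and $\theta\in\Theta_n$,
\[
|z_j(\theta)-z_j(\theta_0)|+s\,|H_{jk}(\theta)-H_{jk}(\theta_0)|
\le C\Lambda^2/n=o_p(n^{-1/2}).
\]
It therefore suffices to consider $\theta=\theta_0$.

(a) Regard $g_j$, $\eta_j$, $m$ and $\varepsilon$ as vectors of sample values,
so that $x_j=g_j+\eta_j$ and $R=m+\varepsilon$. Conditioning \eqref{mod} on
$T_i$ gives $m=g_0-\sum_{j\in S}\beta_{0j}g_j$. Since $W$ averages over indices
within distance $h$, \eqref{smooth} and \eqref{coef} yield
\begin{equation}\label{bias}
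\|Ag_j\|_\infty\le Ch^\alpha,\qquad\|Am\|_\infty\le Csh^\alpha\le C .
\end{equation}
Now write
\[
nz_j(\theta_0)=(Ag_j)^\top Am+\sum_i\eta_{ij}(Mm)_i
+\sum_i\varepsilon_i(Mx_j)_i .
\]
The first term is bounded by $Cnsh^{2\alpha}\le C\sqrt n$. In the first sum
the terms are independent and centred given $T=(T_1,\dots,T_n)$. In the second
sum they are independent and centred given all the covariates.

These terms have bounded moments of every order. Indeed, \eqref{mom} and
Jensen's inequality bound the moments of $\eta_{ij}$ and of $\varepsilon_i$,
the latter being $Y_i$ minus a conditional expectation of $Y_i$. Next,
$|(Mm)_i|\le C$ by \eqref{bias} and Lemma \ref{matrix}(a). Finally, $M$ is a
function of $T$ with bounded absolute row sums, so Minkowski's inequality and
\eqref{mom} give $\E(|(Mx_j)_i|^q\mid T)\le C_q$. The products are handled by
the Cauchy--Schwarz inequality.

Thus \eqref{MZ} gives $\E|z_j(\theta_0)|^q\le C_qn^{-q/2}$ for all $q\ge2$. For
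the first claim, take $q=2$ and sum over $j\in S$. For the second, take
$q\ge\max(2,1/\gamma)$ and sum over $j\le p$, noting that $p\le n$.

(b) By Lemma \ref{matrix}(a), $H_{jj}(\theta_0)\le C\|x_j\|^2/n$. By
Chebyshev's inequality, the probability that $\|x_j\|^2/n>\E X_{1j}^2+1$ for
some $j$ is at most $Cp/n\to0$. This provides $\kappa$.

Next, $Ax_j-\eta_j=Ag_j-W\eta_j$ and
$\E(\|W\eta_j\|^2\mid T)\le C\|W\|_F^2$. By \eqref{bias}, Lemma
\ref{matrix}(b) and \eqref{rates},
\[
\frac1n\,\E\|AX_S-\eta_S\|_F^2
\le Cs\Bigl(h^{2\alpha}+\frac1{nf(h)}\Bigr)\to0 .
\]
Summing the variances of the entries, we also have
$\E\|n^{-1}\eta_S^\top\eta_S-B_{SS}\|_F^2\le Cs^2/n\to0$. So the least singular
value of $n^{-1/2}AX_S$ is at least $\Delta_{\min}(B_{SS})^{1/2}-o_p(1)$, and
\eqref{mom} provides $\mu$.
\end{proof}

The assumptions say nothing about how steeply $\cP_j$ falls towards zero on
$[0,C_1\lambda_j]$. The last lemma limits the depth of this fall. (If
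$u_n=o(\min_{j\in S}|\beta_{0j}|)$, the coordinates in $S$ stay away from that
region, and Step 2 is immediate.)

\begin{lemma}\label{trunc}
For $j\in S$ put $b_j=|\beta_{0j}|$ and $\tau_j=2C_1\lambda_j$, so that
$2\tau_j\le b_j$ for large $n$. There are numbers $0\le\epsilon_n\to0$ and
continuous functions $\oP_j$ with $\oP_j(0)=0$ such that, for large $n$ and
all $t\ge0$:
\begin{enumerate}
\item[(a)] $\oP_j(b_j)-\oP_j(t)\le2\delta_nx+(\epsilon_n+C_0x)x^2$, where
$x=|t-b_j|$;
\item[(b)] if $t>\tau_j$, or if $2\oP_j(t)\le\oP_j(2t)+\kappa t^2$, then
$\cP_j-\oP_j$ is constant near $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $j$ and define
\[
F(t)=\cP(\max(t,\tau))-\cP(\tau),\quad\omega=\max_{[0,2\tau]}F\ge0,\quad
a=\omega+2\kappa\tau^2,\quad\oP=\min(\cP,\,a+F).
\]
On $[\tau,\infty)$ the difference $\cP-\oP$ is constant. On $[0,\tau]$ we have
$\oP=\min(\cP,a)\ge0$.

(a) Put $G=\delta_n+\rho_nx+C_0x^2/2$. By \eqref{pen}, $|\cP'(y)|\le G$
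whenever $y\ge\tau$ and $|y-b|\le x$. If $t\ge\tau$, the left side of (a) is
therefore at most $xG$. If $t<\tau$, then $x\ge b-\tau\ge b/2$, and both
$\omega$ and $F(b)$ are at most $\int_\tau^b|\cP'|\le xG$. The left side is
then at most $a+F(b)\le2xG+2\kappa\tau^2$. So (a) holds with
$\epsilon_n=2\rho_n+8\kappa\max_{j\in S}(\tau_j/b_j)^2$, which tends to zero by
\eqref{coef} and \eqref{tuning}.

(b) Only $t\le\tau$ needs proof. In that case
$2\oP(t)\le a+\omega+\kappa\tau^2<2a$. Hence $\cP(t)<a=a+F(t)$, and $\oP=\cP$
near $t$ by continuity.
\end{proof}

\section{Two examples}\label{examples}

This appendix justifies Remark \ref{reading}.

\subsection{Design}

Let $\cH=\R$ and $\theta_0=1$. Let $\cX_i$ have the law of
$Z=3\sum_{l\ge1}\pm4^{-l}$, with independent fair signs, and let $\cC$ be its
support. Note that $1/2\le|Z|\le1$. Define $k$ by $32^k\le n<32^{k+1}$, and put
$\ell=4^{-k}\asymp n^{-2/5}$. The set $\cC$ consists of $2^k$ \emph{blocks} of
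equal mass, each carrying a translate of the law of $\ell Z$. Between them are
$2^{k-1}$ \emph{short gaps} of length $4\ell$. The other gaps have length at
least $16\ell$.

Let the $X_{ij}$ be fair signs, with all covariates and errors independent.
Take $p=\lfloor\log n\rfloor$, $\beta_0=(1/2,0,\dots,0)^\top$, and the SCAD
penalty with $\lambda_j=n^{-1/4}$. Let $v_n\asymp n^{-9/5}$ be an integer power
of $4$. In both examples $h\asymp\ell$, $m$ is linear and $|Y_i|\le1$.

Then all hypotheses of Theorem 4.2 of NAV, as printed, are satisfied. We have
$\alpha=1$, $r_\varepsilon=8$, $B=I$ and, for large $n$, $\delta_n=\rho_n=0$.
The small-ball probabilities are of exact order $f(h)=\sqrt h$, and the entropy
is of order $\log n$. Their condition (13) holds because every centre of a
minimal $1/n$-cover lies within $O(1/n)$ of $\cC$.

An estimator with rate $u_n=n^{-1/2}$ lies, with probability tending to one, in
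$U=\{\beta:\|\beta-\beta_0\|\le n^{-9/20}\}$. Uniformly on $U$ we have
$\|X(\beta-\beta_0)\|_\infty=o(\ell)$. Each block has expected size
$N=n2^{-k}\asymp n^{4/5}$. By Hoeffding's inequality and a union bound, the
following hold in probability, uniformly over blocks: the block size divided by
$N$ tends to $1$, the average error tends to $0$, and the rescaled empirical law
tends to that of $Z$.

\subsection{An unconstrained direction}\label{ex1}

Take $K(t)=(1-t)_+$, $h=3\ell$, $m(t)=t/2$ and $\varepsilon_i=0$. For
$\theta\in[0.9,1.1]$, smoothing takes place within blocks. Consider an
observation at position $\ell x$ relative to the centre of its block. By
symmetry we may take $x\in[1/2,1]$. Its entry in $A_\theta(Y-X\beta)$,
multiplied by $2/\ell$, is $x-\varphi_\theta(x)+o_p(1)$, where
\[
\varphi_\theta(x)=\frac{\E[(3-\theta|x-Z|)Z]}{\E[3-\theta|x-Z|]}
=\frac{\theta a}{3-\theta b},
\]
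with $a=\E[|Z|\min(x,|Z|)]\in[1/4,x]$ and $b=\E\max(x,|Z|)\le1$. The integrands
are uniformly Lipschitz and the denominators are bounded below. So the
approximation holds for the $\theta$-derivative too, uniformly over
observations, $\beta\in U$ and $\theta\in[0.9,1.1]$.

Now $x-\varphi_\theta(x)\ge1/5$ and $\partial_\theta\varphi_\theta(x)\ge1/12$.
With probability tending to one, therefore, $\partial_\theta\cQ<0$ throughout
$U\times[0.9,1.1]$. No local minimizer over $\R^p\times\cH$ has the asserted
rates.

\subsection{A kernel with a jump}\label{ex2}

Take $K(t)=\min(1,3/2-t)$ on $[0,1]$ and $K(t)=0$ for $t>1$. Let $m=0$, and let
$\varepsilon_i$ be uniform on $\{\pm1/4,\pm1/2\}$. Put $e=\ell v_n$ and
$h=4\ell+5e$. As $\theta$ ranges over $\Theta_n$, the window $h/\theta$ ranges
over
\[
[\,4\ell+e/(1+v_n),\ 4\ell+9e/(1-v_n)\,].
\]
All kernel values within a block equal $1$. Two blocks interact only through
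points within $10e$ of a short gap. Call a short gap \emph{active} if there are
such points on both sides. Consider two types of active gap, each with exactly
one such point on either side, say $\cX_i$ and $\cX_l$:
\begin{align*}
\text{type 1:}&\quad|\cX_i-\cX_l|-4\ell\in[0,e/2],
&\varepsilon_i\varepsilon_l&=1/16;\\
\text{type 2:}&\quad|\cX_i-\cX_l|-4\ell\in[3e/2,3e],
&\varepsilon_i\varepsilon_l&=-1/4.
\end{align*}

On either side of a short gap, the points at distance in $[0,10e]$, in
$[0,e/4]$, or in $[3e/2,2e]$ form a set of mass of order $\sqrt e$, and
$n\sqrt e\asymp2^{-k/2}$. The total mass within $10e$ of short gaps is
$\pi\asymp n^{-9/10}$. The total variation distance between the binomial law
with parameters $(n,\pi)$ and the Poisson law with mean $n\pi$ is at most
$n\pi^2\to0$ \citep{lec60}. We may thus treat these points as a Poisson process.
The gaps are then independent, and each is active, of type 1, or of type 2 with
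probabilities of order $2^{-k}$. So, with probability bounded away from zero,
there are exactly two active gaps, one of each type.

On this event, $\cQ$ depends on $\theta\in\Theta_n$ only through the kernel
values $\omega_1,\omega_2$ of the two pairs. Put $y=Y-X\beta$. Suppose that $i$
has partner $l$ with kernel value $\omega$, and that the block of $i$ has size
$N_i$ and average $\bar y_i$. The $i$th residual is then
$y_i-(N_i\bar y_i+\omega y_l)/(N_i+\omega)$. Adding the contributions of $i$ and
$l$ gives, uniformly in $\beta\in U$ and $\omega\in[0,1]$,
\[
N\,\partial\cQ/\partial\omega=-2\varepsilon_i\varepsilon_l+o_p(1).
\]
The limit is $-1/8$ for the first pair and $1/2$ for the second.

The first pair interacts throughout $\Theta_n$. The second does so exactly when
$\theta\le\theta^*$, for some interior point $\theta^*$ of $\Theta_n$. While a
pair interacts, $d\omega/d\theta=-1+o(1)$. Hence, for every $\beta\in U$, the
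function $\cQ(\beta,\cdot)$ is strictly decreasing on $[1-v_n,\theta^*]$. It
jumps down immediately after $\theta^*$, where $\omega_2$ falls from $1/2$ to
$0$, and it is strictly increasing on $(\theta^*,1+v_n]$. Such a function has no
local minimizer. So, with probability bounded away from zero, no local minimizer
of \eqref{crit} has $\beta\in U$.

\end{document}
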